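# When Every Device Chooses Its Own Mean: Worst-Case Rates for Adaptive Non-linear Aggregation over non-IID Data and Time-varying Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive non-linear aggregation, as proposed in HyperPrism, lets each device pick its own Kolmogorov mean in each round. Its existing analysis covers only one fixed mean shared by all devices, and general consensus bounds are exponential in the network size. We determine the worst-case cost of arbitrary choices. Let linear gossip halve disagreement every $\tau$ rounds, and let the log-derivatives of the generators of the means share a concave modulus of continuity $\omega$. The worst-case consensus time is polynomial in $\tau$ if and only if $\omega$ is Hölder. For $\omega(u)=u^\alpha$, halving a unit disagreement takes $\Theta(\tau^{(1+\alpha)/(2\alpha)})$ rounds. For attention-like reweighting of whole vectors with $\alpha$-Hölder scores, the exponent becomes $1/\alpha$, up to logarithms.

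For learning, we assume smooth losses, bounded heterogeneity and noise, doubly stochastic weights, a common start and a small constant step $\eta$. The resulting gradient bias is of order $\tau\eta+\sqrt\tau\,\omega(\eta\sqrt\tau)$, and this is tight for every $\omega$. On a ring, a good choice of means speeds up coarse synchronization polynomially when $\alpha<1$. No choice speeds up high-accuracy constant-step learning there by more than a logarithmic factor.

## 1 Introduction

In decentralized Distributed Machine Learning (DML), devices alternate between training on private data and aggregating their neighbors' models. Non-IID data pull these models apart, and time-varying links limit how fast they can be reconciled. Du et al. [1] proposed HyperPrism, which replaces the average with a weighted power mean (WPM). A hypernetwork picks the degree separately for each device, model part and round.

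The convergence proof in [1], however, uses one fixed mirror map. Two obstacles separate that case from adaptive aggregation. **First**, *nothing is conserved*. A shared mean is linear gossip in other coordinates, whereas different means preserve no common average in general. **Second**, *small distortions compound*. Each non-linear mean perturbs the gossip weights, and fluctuating weights can make consensus exponentially slow [10]. It has therefore been unclear whether a learned selector is safe, and how much it can gain.

We answer both questions by restricting only the regularity of the available means. The selector may be adversarial. Our contributions are as follows.

- **A dichotomy.** Among classes of Kolmogorov means defined by a concave modulus $\omega$, exactly the Hölder classes reach consensus in polynomial time. We find the exact exponent for $\omega(u)=u^\alpha$. The upper bound depends on the network only through its linear mixing time $\tau$ (Theorems 5.4 and 5.5).
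- **Learned weights and power means.** We prove a dimension-free consensus bound for reweighting by Hölder scores, and a bound for signed power means of bounded degree. Both are tight up to logarithms (Theorems 5.6 and 5.7).
- **The cost in learning.** Under bounded heterogeneity and noise, with doubly stochastic weights, a common start and small constant steps, we find the worst-case bias up to constants for every $\omega$ (Theorems 5.8 and 5.9).
- **The possible gain.** On a ring of $m$ devices with $\omega(u)=u^\alpha$, halving a unit disagreement takes order $m^{1+\alpha}$ rounds under the best selection, $m^2$ under averaging, and $m^{1+1/\alpha}$ under the worst selection. The polynomial gain does not extend to high-accuracy constant-step learning (Theorem 5.11).

## 2 Related Work

**Non-linear aggregation.** The analyses of power-mean and Bregman aggregation in [1, 2, 3, 4] use a transformation shared by all devices. Moreau [5] and Lorenz and Lorenz [6] allow very general heterogeneous means and prove convergence without rates. Pasteczka [7] gives rates for iterating different smooth quasi-arithmetic means when every mean sees all the values. Olshevsky and Tsitsiklis [11] prove a quadratic lower bound for smooth, memoryless rules that compute the average.

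**Time-varying links.** Doubly stochastic gossip mixes in polynomial time [9] and supports a detailed theory of decentralized SGD [12]. Treating adaptive means as arbitrary row-stochastic weights gives bounds exponential in the network size [8], and such weights can indeed be exponentially slow [10]. The corresponding bound for masked attention is exponential in the graph radius [13].

**Techniques.** Deducing decay of oscillation from a Harnack inequality goes back to Moser [14]. Our one-step inequality is in the spirit of Wang's power Harnack inequality [15]. The learning analysis ends with standard virtual-iterate and biased-SGD arguments [16, 17].

*To our knowledge, these are the first polynomial bounds, and the first matching lower bounds, for arbitrary device-wise choices of Kolmogorov means on general time-varying networks.*

## 3 Problem Formulation and Preliminaries

### 3.1 Problem Formulation

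There are $m$ devices. Device $i$ holds a model $w_i(t)\in\mathbb R^d$ and a loss $f_i$, and the objective is $F=\frac1m\sum_i f_i$. The links in round $t$ are described by a row-stochastic matrix $A(t)=(a_{ij}(t))$. Norms are Euclidean. We write $x_i$ for scalar models and call $\max_i x_i-\min_i x_i$ their *spread*.

### 3.2 Kolmogorov Means and Tilted Means

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It is *Hölder* if $\omega(u)=O(u^\alpha)$ as $u\to0$ for some $\alpha>0$. Throughout, $\alpha\in(0,1]$, and implied constants may depend on $\alpha$.

Given probability weights $a_j$, an **$\omega$-Kolmogorov mean** is

$$M=\psi^{-1}\Big(\sum_j a_j\psi(x_j)\Big),\qquad |\log\psi'(x)-\log\psi'(y)|\le\omega(|x-y|),\tag{1}$$

where the generator $\psi$ is $C^1$ with $\psi'>0$. It suffices to check (1) on the range of the inputs, since $\psi'$ can be held constant outside it.

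An **$\omega$-tilted mean** of vectors is

$$M=\frac{\sum_j a_je^{\theta_j}w_j}{\sum_j a_je^{\theta_j}},\qquad |\theta_j-\theta_k|\le\omega(\|w_j-w_k\|)\ \text{ whenever }a_j,a_k>0.\tag{2}$$

Softmax attention with bounded queries is an example. So is every $\omega$-Kolmogorov mean (Lemma 8.1).

## 4 The Design of the Adaptive Framework

### 4.1 Overview

**Algorithm 1** Adaptive aggregation. In round $t$, each device $i$ does the following.

1. Compute a stochastic gradient $g_i(t)$ of $f_i$ at $w_i(t)$.
2. Split the coordinates into blocks, such as layers or single coordinates, and select an $\omega$-tilted mean for each block.
3. Aggregate the received models with these means and the base weights $a_{ij}(t)$, obtaining $M_i(t)$.
4. Set $w_i(t+1)=M_i(t)-\eta g_i(t)$.

The selection may depend on the entire history and on the current gradients. *Consensus* refers to the case $\eta=0$. The gradient step is taken in the original coordinates, for a reason explained in Section 6.

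### 4.2 Adaptive Degree of Power

Two versions of the WPM satisfy (1).

- The *smoothed* generator with $\psi'(x)=(x^2+c^2)^{(p-1)/2}$, where $c>0$ and $p\in[1,P]$, has modulus $\omega(u)=(P-1)u/(2c)$.
- On inputs that are at least $1$ and have spread $\ell$, the ordinary WPM is admissible whenever $1\le p\le1+\omega(\ell)/\ell$.

Thus $\omega(u)=u^\alpha$ describes a selector whose degree may grow like $\ell^{\alpha-1}$ as the models approach each other.

## 5 Analytical Results

We state the assumptions, treat consensus and then learning, and compare with earlier bounds. All proofs are in the Appendix.

### 5.1 Assumptions

**Assumption 5.1** (Mixing). Divide time into consecutive windows of $\tau$ rounds. The product $\Phi$ of the matrices in each window satisfies $\sum_j\min\{\Phi_{ij},\Phi_{i'j}\}\ge\frac12$ for all $i,i'$.

Equivalently, linear gossip at least halves the spread in each window. Doubly stochastic $B$-connected sequences whose diagonal and positive entries are at least $a_{\min}$ have $\tau=O(Bm^2\log m/a_{\min})$ [9].

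*The ring* means the $m$-cycle with weights $\frac14,\frac12,\frac14$. Rows of its $t$-th power are within total variation $m^2/(4t)$ of each other [18, §5.3]. It therefore satisfies Assumption 5.1 whenever $m\le\sqrt\tau$.

**Assumption 5.2** (Learning). The matrices are doubly stochastic, and all devices start at $w_0$. Each $f_i$ is $L$-smooth, and $F$ is bounded below. Given the past, the $g_i(t)$ are independent and unbiased, with variance at most $\sigma^2$. Almost surely, $\|g_i(t)-\nabla F(w_i(t))\|\le\zeta$, where $\zeta>0$.

### 5.2 Consensus

The following inequality replaces the missing conservation law.

**Lemma 5.3** (One-step Harnack Inequality). *Let the points $w_j$ lie in a ball with center $o$ and radius $\varrho$, and define the depth $h(w)=\varrho^2-\|w-o\|^2$. Let $M$ be the weighted mean in (2), with scores satisfying $|\theta_j-\theta_k|\le\min\{\Lambda,\ \beta+\gamma\|w_j-w_k\|\}$. If $0<r\le e^{-\Lambda}/(2\gamma)$, then*

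$$\Big(\sum_j a_j\sqrt{h(w_j)\wedge r^2}\Big)^2\le(1+e^\Lambda\beta^2)\,\big(h(M)\wedge r^2\big).$$

The left side uses the original weights, and the loss is quadratic in $\beta$. A window can therefore absorb distortions of order $1/\sqrt\tau$ per round.

**Theorem 5.4** (Consensus). *Suppose Assumption 5.1 holds and $\omega(u)\le\frac1{2\sqrt\tau}+\gamma u$ for all $u$, with $\gamma>0$. Under any selection of $\omega$-Kolmogorov means, a spread $R$ falls to $\varepsilon<R$ within*

$$\tau\big(384\gamma R+128\log(R/\varepsilon)+1\big)$$

*rounds. For $\omega(u)=Hu^\alpha$ one may take $\gamma=H^{1/\alpha}(2\sqrt\tau)^{1/\alpha-1}$.*

Let $T_\omega(\tau)$ be the worst-case time to reduce the spread from $1$ to $\frac12$. The worst case is over all networks satisfying Assumption 5.1, all initial values, and all selections of $\omega$-Kolmogorov means.

**Theorem 5.5** (Dichotomy). *$T_\omega(\tau)$ is bounded by a polynomial in $\tau$ if and only if $\omega$ is Hölder. For $\omega(u)=u^\alpha$,*

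$$T_\omega(\tau)=\Theta\big(\tau^{(1+\alpha)/(2\alpha)}\big).$$

*The lower bounds hold on the ring, with all choices fixed in advance.*

**Theorem 5.6** (Learned Weights). *Suppose Assumption 5.1 holds and devices apply $\omega$-tilted means to whole vectors.*

*(a) Let the initial diameter be at most $R$, and put $\Lambda=\omega(R)$. Suppose $\omega(u)\le\frac{e^{-\Lambda}}{2\sqrt\tau}+\gamma u$ for all $u$, with $\gamma>0$. In every dimension, the diameter falls to $\varepsilon<R$ within*

$$\tau\big(512e^{2\Lambda}\gamma^2R^2+256\log(R/\varepsilon)+1\big)$$

*rounds.*

*(b) For $\omega(u)=u^\alpha$ and $d\ge2$, the worst-case time from diameter at most $4$ to diameter $\frac12$ is $O(\tau^{1/\alpha})$ and $\Omega((\tau/\log^2\tau)^{1/\alpha})$.*

The signed WPM has generator $\operatorname{sign}(x)|x|^p$. For $p>1$ it violates (1) at zero, so it needs a separate argument.

**Theorem 5.7** (Weighted Power Mean). *Suppose Assumption 5.1 holds, $|x_i(0)|\le1$, and $0<\varepsilon\le1$. Under any selection of signed WPMs with degrees in $[1,P]$, the spread falls to $\varepsilon$ within $O(P\tau\log(2\tau/\varepsilon))$ rounds. For $\tau\ge64$, the worst case is $\Omega(P\tau\log(2/\varepsilon))$.*

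### 5.3 Learning

Define

$$\kappa=\sqrt\tau\,\omega(\eta\zeta\sqrt\tau),\qquad \mathcal B=\zeta\,(L\tau\eta+\kappa).$$

**Theorem 5.8** (Convergence Behavior). *Suppose Assumptions 5.1 and 5.2 hold, $\eta\le1/(128L\tau)$, and $\kappa\le2^{-14}$. There is an absolute constant $C$ such that, for every selection in Algorithm 1 and every device $i$,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_i(t))\|^2\le C\Big(\frac{F(w_0)-\inf F}{\eta T}+\frac{L\eta\sigma^2}{m}+\mathcal B^2\Big).$$

*If $F$ is $\mu$-strongly convex with minimizer $w^*$, then also*

$$\mathbb E\max_i\|w_i(T)-w^*\|^2\le C\Big((1-\eta\mu)^T\|w_0-w^*\|^2+\frac{\eta\sigma^2}{\mu m}+\frac{\mathcal B^2}{\mu^2}\Big).$$

For every modulus, the bias vanishes as $\eta\to0$. For the smoothed WPM, $\mathcal B=\tau\eta\zeta\,(L+(P-1)\zeta/(2c))$. Arbitrary degree selection then only enlarges the constant $L$ in the bias term of linear gossip.

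The *ring problem* has $f_i(x)=\frac12(x-\cos\varphi_i)^2$, where $\varphi_i=2\pi i/m$, and exact gradients. Here $L=\mu=\zeta=1$ and the minimizer is $0$.

**Theorem 5.9** (Matching Bias). *Let $\omega$ be any modulus, $\tau\ge64$, and $0<\eta\le\frac12$. Consider the ring problem with $m=\lfloor\sqrt\tau\rfloor$ and any common start. Some selection of $\omega$-Kolmogorov means gives*

$$\liminf_{t\to\infty}\max_i|x_i(t)|\ge c\min\{1,\ \tau\eta+\kappa\},$$

*where $c>0$ is absolute.*

**Corollary 5.10.** *Under Assumptions 5.1 and 5.2, let $\omega(u)=u^\alpha$, $\tau\ge64$, $L=\mu=\zeta=1$, $\sigma=0$ and $\|w_0-w^*\|\le1$. Let $\varepsilon$ be below a small absolute constant. With the best constant step $\eta\le\frac12$, the worst-case number of rounds after which all models stay within $\varepsilon$ of $w^*$ is*

$$\Theta\big(\tau^{(1+\alpha)/(2\alpha)}\,\varepsilon^{-1/\alpha}\log(1/\varepsilon)\big).$$

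The last theorem concerns the best selector.

**Theorem 5.11** (Gain from Selection).

*(a) Let $\omega(u)=u^\alpha$. Suppose every $A(t)$ is doubly stochastic and connected, with diagonal and positive entries at least $a_{\min}$. A local selection of $\omega$-Kolmogorov means halves a unit spread within $44m^{1+\alpha}/a_{\min}$ rounds. On even rings there are initial values for which every selection of such means needs $\Omega(m^{1+\alpha})$ rounds.*

*(b) Let $m\ge8$ and $\omega(u)\le\frac1{32m}+\gamma u$, with $\gamma>0$. Let $\varepsilon\le2^{-20}\min\{1,1/\gamma\}$, and start the ring problem at $1$. If some constant step and some selection keep all models within $\varepsilon$ of $0$ from round $T$ on, then $T\ge m^2/(448\varepsilon)$.*

By Theorem 5.8 with $\omega=0$, linear gossip solves the problem in (b) in $O(m^2\varepsilon^{-1}\log(1/\varepsilon))$ rounds.

### 5.4 Comparison to Previous Work

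Table 1: Worst-case rounds to shrink a disagreement of order one by a constant factor.

| Aggregation rule | Earlier bound | This work |
|---|---|---|
| Linear | $\tau$ | recovered up to a constant |
| Adaptive Kolmogorov, $\omega=u^\alpha$ | exponential in $mB$, via [8] | $\Theta(\tau^{(1+\alpha)/(2\alpha)})$ |
| Adaptive Kolmogorov, non-Hölder $\omega$ | exponential in $mB$, via [8] | not polynomial |
| Vector reweighting, $\omega=u^\alpha$ | exponential, via [8, 13] | $\tilde\Theta(\tau^{1/\alpha})$ |
| Signed WPM, degrees in $[1,P]$ | polynomial for one fixed degree [1] | $\tilde\Theta(P\tau)$ for any selection |

## 6 Evaluation

We report no experiments. Two exact examples show why Algorithm 1 departs from HyperPrism. Both have two devices with weights $\frac12$.

**Dual steps with different degrees.** Suppose each device applies Equation (6) of [1] with its own degree. Take $p_1=1$, $p_2=3$, $f_1=\frac12(x-1)^2$ and $f_2=\frac12(x-3)^2$. The fixed-point equations are

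$$x_2=x_1+2\eta(x_1-1),\qquad (x_1^2+x_1x_2+x_2^2)(x_1-1)+x_2-3=0.$$

The last expression is negative at $x_1=1$ and positive at $x_1=\frac32$. For every $\eta>0$ there is thus a fixed point with $x_1<\frac32$, although the optimum is $2$.

**Primal steps without smoothing.** Use the signed cubic mean with step 4 of Algorithm 1. Take $f_1=\frac12(x-4)^2$ and $f_2=\frac12(x+6)^2$. There is a fixed point with aggregate $\eta v$ whenever

$$2(1+\eta)^3v^3=(v+4)^3+(v-6)^3.$$

For every $\eta\in(0,1]$, comparing the two sides at $v=1$ and $v=2$ gives a root between them. The aggregate is positive, although the optimum is $-1$. So Theorem 5.8 does not extend to unsmoothed signed powers.

## 7 Conclusion

The regularity of the available means determines what an arbitrary selector can do. Among modulus classes, Hölder regularity is exactly what polynomial consensus requires. Lipschitz classes retain the rates of linear gossip. Rougher classes permit faster coarse synchronization, at the price of a slower worst case and a larger bias. Our learning results assume constant steps, a common start, and bounded heterogeneity and noise. They do not cover methods with tracking variables.

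## References

[1] H. Du, Y. Chen, R. Yang, Y. Li, and L. Kong. HyperPrism: An adaptive non-linear aggregation framework for distributed machine learning over non-IID data and time-varying communication links. *NeurIPS*, 2024.

[2] H. Du et al. Achieving efficient distributed machine learning using a novel non-linear class of aggregation functions. arXiv:2201.12488, 2022.

[3] H. Kao and V. Subramanian. Nonlinear consensus for distributed optimization. arXiv:2303.06792, 2023.

[4] A. N. Soklakov. Bregman consensus. arXiv:2609.35930, 2026.

[5] L. Moreau. Stability of multiagent systems with time-dependent communication links. *IEEE TAC*, 2005.

[6] J. Lorenz and D. A. Lorenz. On conditions for convergence to consensus. *IEEE TAC*, 2010.

[7] P. Pasteczka. Iterated quasi-arithmetic mean-type mappings. *Colloquium Mathematicum*, 2016.

[8] A. Nedić and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE TAC*, 2009.

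[9] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. *IEEE TAC*, 2009.

[10] A. Olshevsky and J. N. Tsitsiklis. Degree fluctuations and the convergence time of consensus algorithms. *IEEE TAC*, 2013.

[11] A. Olshevsky and J. N. Tsitsiklis. A lower bound for distributed averaging algorithms. arXiv:1003.5941, 2010.

[12] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

[13] X. Wu, A. Ajorlou, Y. Wang, S. Jegelka, and A. Jadbabaie. On the role of attention masks and LayerNorm in transformers. *NeurIPS*, 2024.

[14] J. Moser. A Harnack inequality for parabolic differential equations. *Comm. Pure Appl. Math.*, 1964.

[15] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields*, 1997.

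[16] S. U. Stich and S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. *JMLR*, 2020.

[17] A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

[18] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd edition. AMS, 2017.

## 8 Appendix

### 8.1 Main Notations

| Symbol | Description |
|---|---|
| $\hat w=\sum_j a_jw_j$ | Linear mean of the received models |
| $s^2=\sum_j a_j\lVert w_j-\hat w\rVert^2$ | Their variance |
| $\tilde a_j\propto a_je^{\theta_j}$ | Normalized tilted weights |
| $\bar\omega=\min\{1,\omega\}$ | Truncated modulus |
| $\lambda_k=\sin^2(k\pi/m)$ | The ring multiplies $(\cos k\varphi_i)_i$ by $1-\lambda_k$ |

Assumption 5.1 has the following consequence.

**(Q)** If two sets $S,S'$ cover the devices, then for any $i,i'$ either $\sum_{j\in S}\Phi_{ij}\ge\frac14$ or $\sum_{j\in S'}\Phi_{i'j}\ge\frac14$.

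Concavity gives, for every $\delta>0$,

$$\omega(u)\le\omega(\delta)+\omega(\delta)u/\delta.\tag{3}$$

If $|\theta_j-\theta_k|\le\beta+\gamma\|w_j-w_k\|$, then

$$\tfrac12\sum_{j,k}a_ja_k(\theta_j-\theta_k)^2\le\beta^2+2\gamma^2s^2.\tag{4}$$

### 8.2 Basic Properties of the Means

**Lemma 8.1.**

*(i) An $\omega$-Kolmogorov mean is nondecreasing in its inputs and is an $\omega$-tilted mean.*

*(ii) Suppose $\omega(u)\le\beta+\gamma u$, and the inputs have diameter $D$ with $\beta+\gamma D\le\frac13$. Then any blockwise $\omega$-tilted mean satisfies $\|M-\hat w\|\le2\beta s+2\gamma s^2$.*

*(iii) Suppose scalar inputs have spread $\ell>0$ and weights at least $a_{\min}$. The generator $e^{kx}$ is admissible for $0<k\le\bar\omega(\ell)/\ell$. At the largest such $k$, we have $M-\hat x\ge a_{\min}\ell\,\bar\omega(\ell)/11$. Every smaller nonnegative excess is also attained by an admissible mean.*

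*Proof.* (i) Monotonicity is immediate. Put $e^{\theta_j}=\int_0^1\psi'(M+v(x_j-M))\,dv$. Then (1) reads $\sum_j a_je^{\theta_j}(x_j-M)=0$. The integrands for $j$ and $k$ differ by a factor of at most $e^{\omega(|x_j-x_k|)}$.

(ii) On one block, let $q_j=\tilde a_j/a_j$. Then $q_j\le e^{1/3}$, so $|q_j-q_k|\le e^{1/3}|\theta_j-\theta_k|$. Since $M-\hat w=\sum_j a_j(q_j-1)(w_j-\hat w)$, Cauchy–Schwarz and (4) give

$$\|M-\hat w\|\le e^{1/3}s\sqrt{\beta^2+2\gamma^2s^2}\le2\beta s+2\gamma s^2.$$

The block variances sum to $s^2$, so the triangle inequality extends this to several blocks.

(iii) Concavity gives $ku\le\omega(u)$ for $u\le\ell$, which is admissibility. The second derivative of $v\mapsto\log\sum_j a_je^{vx_j}$ is a tilted variance. For $0\le v\le1/\ell$ it is at least $s^2/e$. Hence $M-\hat x\ge ks^2/(2e)$, and $s^2\ge a_{\min}\ell^2/2$. The last claim follows by continuity in $k$, with the arithmetic mean at $k=0$. □

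### 8.3 Proof of Lemma 5.3

The left side is at most $r^2$, so it suffices to bound it by $(1+e^\Lambda\beta^2)h(M)$. By Cauchy–Schwarz it is at most

$$\Big(\sum_j\tilde a_j\,(h(w_j)\wedge r^2)\Big)\sum_j\frac{a_j^2}{\tilde a_j}.$$

For $|v|\le\Lambda$ we have $\cosh v\le1+e^\Lambda v^2/2$. Together with (4), this gives

$$\sum_j\frac{a_j^2}{\tilde a_j}=\sum_{j,k}a_ja_k\cosh(\theta_j-\theta_k)\le1+e^\Lambda\beta^2+2e^\Lambda\gamma^2s^2.$$

Since $2e^\Lambda\gamma^2r^2\le e^{-\Lambda}$, the left side is at most $(1+e^\Lambda\beta^2)\sum_j\tilde a_jh(w_j)+e^{-\Lambda}s^2$. Finally, $\tilde a_j\ge e^{-\Lambda}a_j$ gives

$$h(M)=\sum_j\tilde a_jh(w_j)+\sum_j\tilde a_j\|w_j-M\|^2\ge\sum_j\tilde a_jh(w_j)+e^{-\Lambda}s^2.\qquad\square$$

### 8.4 Proof of Theorem 5.4

Set $\beta=1/(2\sqrt\tau)$ and $r=1/(6\gamma)$. Let $h(y)=y(2r-y)$, the depth in the ball $[0,2r]$. For $y\ge0$ let $G(y)=\sqrt{h(y\wedge r)}$. Then $G$ is nondecreasing, and

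$$r\,(y\wedge r)\le G(y)^2\le2ry.$$

Fix a window. Let $x^+$ be the maximum at its start, and put $y_i(t)=x^+-x_i(t)\ge0$. These values also evolve by $\omega$-Kolmogorov means, with reflected generators.

Replacing each input $y_j$ by $y_j\wedge r$ can only lower the mean. Lemma 5.3 applies to the truncated inputs with $\Lambda=1$, because $\beta+\gamma r\le1$ and $r\le1/(2e\gamma)$. Thus

$$\sum_j a_{ij}(t)\,G(y_j(t))\le(1+e\beta^2)^{1/2}\,G(y_i(t+1)).$$

Iterate over the window and use $(1+e\beta^2)^\tau\le e^{e/4}<2$. With time counted from the start of the window,

$$\Big(\sum_j\Phi_{ij}G(y_j(0))\Big)^2\le4r\,y_i(\tau).\tag{5}$$

The same inequality holds for distances above the initial minimum.

Let $D$ be the spread at the start. Let $i$ and $i'$ attain the maximum and minimum at the end. Apply (Q) to the devices that start weakly below, and weakly above, the midpoint. In the first case, (5) shows that the maximum falls by at least $\min\{D/2,r\}/64$. In the second case, the minimum rises by that amount.

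At most $64R/r=384\gamma R$ windows therefore start with $D\ge2r$. Every other window multiplies the spread by at most $1-\frac1{128}$. This proves the bound. The stated $\gamma$ for $Hu^\alpha$ follows from (3) with $H\delta^\alpha=\beta$. □

### 8.5 Proof of Theorem 5.5

Only distances up to $1$ occur, and on that range a Hölder modulus is at most $Hu^\alpha$ for some $H$ and $\alpha$. The upper bounds thus follow from Theorem 5.4.

**A slowly sinking profile.** For $q>0$ define

$$\Delta_1=2q,\qquad \Delta_{k+1}=\big(1+\tfrac12\bar\omega(\Delta_k)\big)\Delta_k+4q,\qquad v_k=\tfrac12-\sum_{j\le k}\Delta_j.$$

Suppose $\Delta_n\ge\frac12$, so that $v_n\le0$. We claim that the ring with $4n$ devices can need $1/(4q)$ rounds.

Start from $x_k=\max\{v_k,0\}$ for $0\le k\le n$. Extend by $x_{-k}=x_k$ and $x_{2n-k}=-x_k$, and mirror the generators in the same way. Devices $0$ and $n$ use the arithmetic mean. The symmetries persist, and $x_n(t)=0$ for all $t$.

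For $0<k<n$, put $y=v_k-qt$. In round $t$, device $k$ uses the generator with $\psi(y)=0$ whose log-derivative rises linearly from $0$ to $\bar\omega(\Delta_k)$ on $[y,y+\Delta_k]$ and is constant on either side. Concavity makes this generator admissible. Moreover,

$$\tfrac14\psi(y+\Delta_k)+\tfrac12\psi(y)+\tfrac14\psi(y-\Delta_{k+1})\ge\tfrac14\Big[\big(1+\tfrac12\bar\omega(\Delta_k)\big)\Delta_k-\Delta_{k+1}\Big]=-q=\psi(y-q).$$

At device $0$, the mean of the profile is $v_0-\Delta_1/2=v_0-q$. Monotonicity and induction now give $x_k(t)\ge v_k-qt$ for $0\le k\le n$. The spread is therefore at least $1-2qt$, which proves the claim.

**The case $\omega(u)=u^\alpha$.** Let $n=2N$ and $C_\alpha=3/(1-2^{-\alpha})$. Put $\delta=(C_\alpha/N)^{1/\alpha}$ and $q=\delta/(2N)$. Then $\Delta_N\ge\delta$.

Once the sequence reaches a value $u\le1$, it reaches $2u$ within $\lceil2u^{-\alpha}\rceil\le3u^{-\alpha}$ steps. Summing over doublings, it passes from $\delta$ to $\frac12$ within $C_\alpha\delta^{-\alpha}=N$ steps. The claim gives $\Omega(N^{1+1/\alpha})$ rounds. Take $N=\lfloor\sqrt\tau/8\rfloor$.

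**Non-Hölder $\omega$.** For each $\alpha>0$ there are arbitrarily small $\delta$ with $\omega(\delta)\ge\delta^\alpha$. Take $q=\delta/2$ and $n=\lceil\delta^{-2\alpha}\rceil$. For small $\delta$,

$$\Delta_n\ge\delta(1+\delta^\alpha/2)^{n-1}\ge\tfrac12.$$

With $\tau=16n^2$, this gives $T_\omega(\tau)\ge1/(2\delta)=\Omega(\tau^{1/(4\alpha)})$ for arbitrarily large $\tau$. Since $\alpha$ is arbitrary, no polynomial bounds $T_\omega$. □

### 8.6 Proof of Theorem 5.6

**(a)** Put $\beta=e^{-\Lambda}/(2\sqrt\tau)$ and $r=e^{-\Lambda}/(2\gamma)$. The convex hulls of the models are nested, so $\Lambda$ bounds all score differences.

Consider a window with initial diameter $D$ and final diameter $D'>0$. Let the final models $p$ and $p'$ attain $D'$, and put $u=(p'-p)/D'$. Apply (Q) to the two half-spaces bounded by the bisector of $p$ and $p'$. After exchanging the two names if necessary, the row of $\Phi$ belonging to $p'$ puts mass at least $\frac14$ on initial models with $\langle w-p,u\rangle\le D'/2$.

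Throughout the window, all models are within $D$ of $p$. They therefore lie in the ball with center $p-Du$ and radius $2D$. Their depths satisfy

$$h(w)=3D^2-\|w-p\|^2-2D\langle w-p,u\rangle\ge2D^2-2D\langle w-p,u\rangle.$$

So the selected initial models have depth at least $D^2$. On the other hand, $h(p')=4D^2-(D+D')^2\le4D(D-D')$.

Iterating Lemma 5.3, with $(1+e^\Lambda\beta^2)^\tau\le2$, gives $\frac1{16}\min\{D^2,r^2\}\le8D(D-D')$. Hence $D^2-D'^2\ge\min\{D^2,r^2\}/128$. Counting windows as in Section 8.4 proves (a).

**(b)** The upper bound follows from (a) and (3).

*The network.* Index the devices by a level $k\in\{0,\dots,2n\}$ and $j\in\mathbb Z_N$. Here $n$ is large and $N=\lfloor(\alpha n/(2\log n))^{1/\alpha}\rfloor$. The weights are as follows.

- An interior device gives weight $\frac12$ to itself, and $\frac18$ to each of $(k-1,j\pm1)$ and $(k+1,j\pm2)$.
- At level $0$, the missing weight stays at the device.
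- At level $2n$, weights $\frac34$ and $\frac14$ are spread uniformly over levels $2n$ and $2n-1$.

Couple two walks by using the same level increments, clipped at the ends. This preserves their order, so both are at level $2n$ together after expected time $O(n^2)$. They can then coalesce in one step. By Markov's inequality, Assumption 5.1 holds for all $\tau\ge Cn^2$.

*The trajectory.* Put $\varphi=2\pi/N$ and $\beta=N^{-\alpha}$. Devices at levels $1\le k\le n$ give score $\beta$ to their neighbors at level $k-1$. All other scores are zero. Models of the form $x_k(t)e^{\mathrm ij\varphi}\in\mathbb C$ keep this form.

Start from $x_k=v_k$, where

$$v_{2n}=0,\qquad v_{k-1}-v_k=\tfrac1n\,e^{-\beta\max\{n+1-k,\,0\}}.$$

Then $v_n=1$ and $v_0\le2$. The tilted average over levels preserves $v$ at interior levels, and it lowers $v_0$ by at most $e^{-\beta n}$. The angular offsets introduce factors $\cos\varphi$ and $\cos2\varphi$. Since $0\le x_k\le2$, these cost at most $4\varphi^2$ per round. Also $x_{2n}(t)=0$ for all $t$. By induction,

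$$x_k(t)\ge v_k-qt,\qquad q=4\varphi^2+e^{-\beta n}=O(N^{-2}).$$

For $t\le1/(2q)$, the levels $k\le n$ therefore have radius at least $\frac12$. Each favored neighbor is then at distance at least $\frac12\sin\varphi\ge2/N$ from every unfavored input, so the scores are admissible. The diameter exceeds $\frac12$ for $\Omega(N^2)$ rounds. Taking $n$ of order $\sqrt\tau$ proves (b). □

### 8.7 Proof of Theorem 5.7

Write $M_p$ for the signed WPM and $x_\pm$ for positive and negative parts. The power mean inequality gives $(M_p(x))_\pm\le M_P(x_\pm)$. Over a window, therefore,

$$x_\pm(\tau)^P\le\Phi\,x_\pm(0)^P\quad\text{entrywise}.\tag{6}$$

**One sign becomes negligible.** Both $\max x_+$ and $\max x_-$ are nonincreasing. By (Q), with the devices split by sign, one of them shrinks by a factor $(3/4)^{1/P}$ in each window. Put $\varepsilon'=\varepsilon/(32\tau)$. After $O(P\log(1/\varepsilon'))$ windows we may assume, by symmetry, that all values are at least $-\varepsilon'$.

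**The spread contracts.** Let $U=M_p(x_+)\ge\hat x$ and $V=M_p(x_-)\le\varepsilon'$. If $U\ge V$, then $M_p(x)=(U^p-V^p)^{1/p}\ge U-V$. Otherwise $M_p(x)\ge-V\ge U-2V$. In both cases $M_p(x)\ge\hat x-2\varepsilon'$, so

$$x(\tau)\ge\Phi x(0)-\varepsilon/16.\tag{7}$$

Suppose a window starts with spread $D>\varepsilon$ and maximum $b$. Its midpoint $b-D/2$ is nonnegative. Apply (Q) at the midpoint.

In one case, (7) raises the minimum by at least $D/8-\varepsilon/16\ge D/16$. In the other, (6) lowers $(\max x_+)^P$ by at least

$$\tfrac14\big(b^P-(b-D/2)^P\big)\ge b^{P-1}D/8,$$

so the maximum falls by at least $D/(8P)$. Another $O(P\log(2/\varepsilon))$ windows therefore suffice.

**Lower bound.** Take the largest even ring with $m\le\sqrt\tau$. Use degree $P$ everywhere, and start from $\operatorname{sign}(x_i)|x_i|^P=\cos\varphi_i$. The spread at time $t$ is $2(1-\lambda_1)^{t/P}$, and $\lambda_1\le10/m^2$. □

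### 8.8 Proof of Theorem 5.8

Write $e_i(t)=M_i(t)-\sum_j a_{ij}(t)w_j(t)$. Bars on $w$, $x$, $g$ and $e$ denote averages over devices.

**Lemma 8.2.** *Suppose Assumptions 5.1 and 5.2 hold and $\eta\le1/(128L\tau)$. Put $\rho=64\tau\eta\zeta$. Suppose $\omega(u)\le\beta+\gamma u$, with $\beta\sqrt\tau\le\frac1{32}$ and $\gamma\rho\le\frac1{256}$. Then the diameter never exceeds $2\rho$, and in every window*

$$\sum_t\frac1m\sum_i\|e_i(t)\|\le\rho\,(2.4\beta\sqrt\tau+2.88\gamma\rho)\le\frac{3\rho}{32}.$$

*Proof.* We show that a window starting with diameter at most $\rho/2$ also ends that way. Count time from the start of the window, and set

$$u_i(t)=w_i(t)-\bar w(0)+\eta\sum_{t'<t}\nabla F(\bar w(t')).$$

Then $u(t+1)=A(t)u(t)+e(t)+v(t)$, where $v_i(t)=\eta(\nabla F(\bar w(t))-g_i(t))$.

Let $1\le n\le\tau$, and assume inductively that $\|u_j(t)\|\le\rho$ for all $j$ and all $t<n$. At those times Lemma 8.1(ii) applies, and

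$$\|v_j(t)\|\le\eta(\zeta+2L\rho)\le2\eta\zeta=\frac{\rho}{32\tau}.$$

Fix $i$. Let $\pi_t$ be row $i$ of $A(n-1)\cdots A(t)$, with $\pi_n$ the point mass at $i$. Write $\pi_t[\cdot]$ for the corresponding average over devices, and define

$$S^2=\sum_{t<n}\pi_{t+1}[s(t)^2],\qquad E=\sum_{t<n}\pi_{t+1}[\|e(t)\|]\le2\beta\sqrt\tau\,S+2\gamma S^2.$$

The variance identity states that

$$\pi_{t+1}[s(t)^2]=\pi_t[\|u(t)\|^2]-\pi_{t+1}[\|A(t)u(t)\|^2].$$

For $t+1<n$ we also have

$$\|u_j(t+1)\|^2-\|(A(t)u(t))_j\|^2\le2\rho\,\|e_j(t)+v_j(t)\|.$$

Summing over $t$ gives $S^2\le\rho^2+2\rho(E+\rho/32)$. So $y=S/\rho$ satisfies $y^2\le\frac{17}{16}+\frac y8+\frac{y^2}{64}$, and hence $y\le1.2$. It follows that

$$E\le\rho(2.4\beta\sqrt\tau+2.88\gamma\rho)\le\frac{3\rho}{32},\qquad \|u_i(n)-\pi_0[u(0)]\|\le E+\frac\rho{32}\le\frac\rho8.$$

Since $\|u_j(0)\|\le\rho/2$, this closes the induction.

At $n=\tau$, Assumption 5.1 bounds the diameter by $\rho/4+2\cdot\rho/8=\rho/2$. Finally, average the bound on $E$ over $i$. By double stochasticity, each $\pi_t$ averages to the uniform distribution. □

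**A centralized shadow sequence.** Apply (3) with $\delta=\eta\zeta\sqrt\tau$. This gives $\beta\sqrt\tau=\kappa$ and $\gamma\rho=64\kappa\le\frac1{256}$, so Lemma 8.2 applies.

Let $\tilde e(t)$ be the average of $\bar e$ over the previous window, and zero in the first window. Then $\|\tilde e(t)\|\le C\eta\zeta\kappa$. Define

$$z_0=w_0,\qquad z_{t+1}=z_t-\eta\bar g(t)+\tilde e(t).$$

The true average obeys the same recursion with $\bar e$ in place of $\tilde e$. Their difference is bounded by the total error of two windows, so $\|w_i(t)-z_t\|\le3\rho$. Consequently,

$$z_{t+1}=z_t-\eta\big(\nabla F(z_t)+b_t+\xi_t\big).$$

Here $b_t$ is determined by the past, with $\|b_t\|\le3L\rho+C\zeta\kappa\le C'\mathcal B$. The noise $\xi_t$ is conditionally centered, with variance at most $\sigma^2/m$.

Smoothness and $\eta\le1/L$ give

$$\mathbb E F(z_{t+1})\le\mathbb E\Big[F(z_t)-\frac\eta2\|\nabla F(z_t)\|^2+\frac\eta2\|b_t\|^2\Big]+\frac{L\eta^2\sigma^2}{2m}.$$

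Under strong convexity the gradient step contracts by $1-\eta\mu$. Convexity of the square then gives

$$\mathbb E\|z_{t+1}-w^*\|^2\le(1-\eta\mu)\,\mathbb E\|z_t-w^*\|^2+\frac{\eta\,(C'\mathcal B)^2}{\mu}+\frac{\eta^2\sigma^2}{m}.$$

Sum the first inequality and unroll the second. Both results transfer to the devices, because $3\rho\le192\mathcal B/L$ and $\mu\le L$. □

### 8.9 Proofs of Theorem 5.9 and Corollary 5.10

Put

$$b=\frac{\eta}{\lambda_1+\eta}\ge\frac{\min\{1,\eta m^2\}}{11},\qquad q=\min\Big\{\frac\eta8,\ \frac{b}{22m}\,\bar\omega\Big(\frac{2b}m\Big)\Big\}.$$

We keep the models in the form $x_i=b_0+b_1\cos\varphi_i+b_2\cos2\varphi_i$. Use arithmetic means until $b_1\ge b/2$. From then on, choose means with excess $e_i=q\sin^2\varphi_i$. The coefficients then evolve by

$$b_0\leftarrow(1-\eta)b_0+\tfrac q2,\qquad b_1\leftarrow(1-\lambda_1-\eta)b_1+\eta,\qquad b_2\leftarrow(1-\lambda_2-\eta)b_2-\tfrac q2.$$

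Since $m\ge8$ and $\eta\le\frac12$, all three multipliers lie in $[0,1)$. Thus $b_1$ increases to $b$, and $|b_2|\le q/(2(\lambda_1+\eta))\le b/16$. It follows that

$$|x_{i+1}-x_{i-1}|=2|\sin\varphi_i|\,\sin\tfrac{2\pi}m\,\Big|b_1+4b_2\cos\varphi_i\cos\tfrac{2\pi}m\Big|\ge\frac{2b}m|\sin\varphi_i|.$$

By Lemma 8.1(iii) and concavity of $\bar\omega$, the required excess is attainable.

Now $b_0\to q/(2\eta)$, and orthogonality of the modes gives $\max_i|x_i|\ge\max\{|b_0|,b_1/2\}$. If $\eta m^2\ge1$, then $b\ge\frac1{11}$. Otherwise $b\ge c\tau\eta$, and concavity gives $q/\eta\ge c\min\{1,\kappa\}$. This proves Theorem 5.9.

For the corollary, put $\eta_*=\varepsilon^{1/\alpha}\tau^{-(1+\alpha)/(2\alpha)}$. Theorem 5.8, with $\eta$ a small constant multiple of $\eta_*$, gives the upper bound. Conversely, Theorem 5.9 forces $\eta=O(\eta_*)$. On the ring problem started at $1$ with arithmetic means, the average is $(1-\eta)^t$. Hence $\Omega(\eta_*^{-1}\log(1/\varepsilon))$ rounds are necessary. □

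### 8.10 Proof of Theorem 5.11

**(a)** A device whose inputs have spread $\ell_i>0$ uses the generator $\exp(\ell_i^{\alpha-1}x)$. By connectivity, the ranges of the devices' inputs cover the global range. So $\sum_i\ell_i>\frac12$ until the spread has halved.

By double stochasticity, Lemma 8.1(iii) and Jensen's inequality, each such round increases $\sum_i x_i$ by at least

$$\frac{a_{\min}}{11}\sum_i\ell_i^{1+\alpha}\ge\frac{a_{\min}}{44\,m^\alpha}.$$

The total increase is at most $m$, which proves the upper bound.

For the lower bound, let $m$ be large and start from $v_i=\frac12\cos\varphi_i$. Apply Lemma 8.1(ii) with $\beta=m^{-\alpha}$ and $\gamma=m^{1-\alpha}$. On any translate of $v$, every admissible mean moves each entry by at most $Cm^{-1-\alpha}$. Monotonicity then gives $|x_i(t)-v_i|\le Ctm^{-1-\alpha}$ by induction.

**(b)** We first bound the step size. Let $\langle\cdot\rangle$ denote the average over devices and over times $t\ge T$, taken along a subsequence on which the averages below converge. Put $\beta=1/(32m)$ and $E=\langle|e|\rangle$.

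The variance identity gives

$$\langle s^2\rangle=\big\langle x(t+1)^2-(Ax(t))^2\big\rangle\le2\varepsilon(E+2\eta).$$

Lemma 8.1(ii) and the AM–GM inequality give $|e|\le64\beta^2\varepsilon+3s^2/(128\varepsilon)$. Combining the two bounds yields $E\le\eta/10+68\beta^2\varepsilon$.

Averaging the update against $\cos\varphi_i$ gives

$$\frac\eta2=(\lambda_1+\eta)\langle x\cos\varphi\rangle-\langle e\cos\varphi\rangle\le(\lambda_1+\eta)\varepsilon+E.$$

Hence $\eta\le32\varepsilon/m^2$.

Lemma 8.2 now applies from time zero with $\tau=m^2$. It bounds $\sum_t|\bar e(t)|$ by $6\tau\eta$ in each window. Since $\bar x(t+1)=(1-\eta)\bar x(t)+\bar e(t)$ and $\bar x(0)=1$,

$$\varepsilon\ge\bar x(T)\ge1-\eta T-6\eta(T+\tau).$$

Therefore $7\eta T\ge\frac12$, and $T\ge m^2/(448\varepsilon)$. □
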